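# Graded Pion: Sharp Spectrum-Dependent Convergence via Rank-Graded Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The Pion optimizer trains a weight matrix by left and right rotations. Its Lie-algebra gradients are known to converge at rate $O(T^{-1/2})$ in squared Frobenius norm. We extend this guarantee to every Schatten-$q$ norm with $1\le q\le2$ and determine how the rate depends on the preserved spectrum. With spectral-norm smoothness $L$, initial gap $\Delta$ and noise variance $\sigma^2$, reaching a small nuclear norm $\varepsilon$ takes
$$\|W_0\|_{\rm op}\,\|W_0\|_3^3\;L\Delta\sigma^2\varepsilon^{-4}$$
stochastic gradients, up to logarithms of the width. For $q>3/2$ the leading term is width-free for every spectrum, and the threshold $3/2$ is sharp. The upper bounds use Pion's rotations with a new momentum. The lower bounds hold for every spectrum, on sufficiently wide matrices and for small $\Delta$, against all randomized methods that do not substantially raise the loss. An implicit variant controls the full Riemannian gradient with no dependence on singular-value gaps.

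## 1 Introduction

Optimizers for large language models increasingly treat a weight matrix as an operator. Muon [2] controls the spectrum of each update. Pion, introduced by Shi et al. [1], controls the spectrum of the weight itself: it moves only by rotations, so the singular values of the initialization $W_0$ never change. The main theorem of [1] shows that the squared Frobenius norms of Pion's two Lie-algebra gradients decay as $O(T^{-1/2})$.

That bound has two weaknesses. The decrease available from a rotation with bounded angles is measured by the nuclear norm, which can exceed the Frobenius norm by the square root of the width. The bound also sees the spectrum only through its largest value. Without constraints, nuclear-norm stationarity is now known to cost exactly one factor of the width [3, 4]. We find the quantity that replaces this factor for Pion.

- **The third Schatten norm sets the cost.** Up to logarithms, the width is replaced by $\|W_0\|_3^3/\|W_0\|_{\rm op}^3$, in both the upper and the lower bound. This can be polynomially smaller than the stable rank.
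- **Width-free rates extend beyond Frobenius.** For every spectrum, the rate $T^{-1/2}$ holds with a width-free constant in each Schatten-$q$ norm with $q>3/2$. Neither the exponent $1/2$ nor the threshold $3/2$ can be improved.
- **Spectral gaps play no role.** An implicit rotation gives sharp rates for the Riemannian gradient, which the Lie-algebra gradients fail to control when singular values are close.

The upper bounds keep several momentum buffers and let each short-memory buffer contribute only a low-rank correction. The lower bounds use the curvature of the isospectral manifold to couple one large singular direction to many small ones.

## 2 Graded Pion: Spectrum-Preserving Optimization in Schatten Norms

### 2.1 Background and Preliminaries

Let $W_0\in\mathbb R^{m\times n}$, with $m\le n$ after transposing if necessary. Its singular values are $\gamma=\lambda_1\ge\dots\ge\lambda_m\ge0$, with $\gamma>0$. The isospectral manifold is
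$$\mathcal M=\{UW_0V^\top:U\in O(m),\ V\in O(n)\}.$$
We write $s_i(X)$ for the singular values of $X$ and $\|X\|_q=(\sum_i s_i(X)^q)^{1/q}$. Thus $\|\cdot\|_1$ is the nuclear norm and $\|\cdot\|_2=\|\cdot\|_F$. The spectral norm is $\|\cdot\|_{\rm op}$. The letters $C,c$ denote positive absolute constants.

At $W\in\mathcal M$, put $X^{\rm in}=W^\top X-X^\top W$ and $X^{\rm out}=XW^\top-WX^\top$. Our stationarity measure is
$$\mathcal S_q(W)=\|\nabla f(W)^{\rm in}\|_q^2+\|\nabla f(W)^{\rm out}\|_q^2,\qquad 1\le q\le2 .$$
The measure of [1] is $\mathcal S_2$, and $\mathcal S_q\ge\mathcal S_2$.

**Assumption 2.1.** Let $L,\Delta,\sigma>0$. The objective satisfies $f(W_0)-\min_{\mathcal M}f\le\Delta$. A query at $W_t$ returns $\tilde G_t=\nabla f(W_t)+\xi_t$, where $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|_F^2\le\sigma^2$. Smoothness is measured in one of two ways:
$$\text{(S)}\ \ \|\nabla f(X)-\nabla f(Y)\|_1\le L\|X-Y\|_{\rm op},\qquad \text{(F)}\ \ \|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F .$$

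The two conditions describe the same functions, and their best constants satisfy $L_F\le L_S\le mL_F$. Condition (S) is the standard one for Muon [3]. Let $G=\max_{\mathcal M}\|\nabla f\|$, in the nuclear norm under (S) and the Frobenius norm under (F). It is finite by compactness.

Under (F), Theorem 2.2 of [1] gives $\min_t\mathbb E\,\mathcal S_2(W_t)=O(T^{-1/2})$. Optimizing the step size in its proof yields a bound of order $\gamma^2\sigma\sqrt{(L+G/\gamma)\Delta/T}$.

### 2.2 Rank-Graded Update Rule

A momentum buffer has two errors. Under (S), its lag is small in nuclear norm, while its noise is small only in Frobenius norm. Leading singular directions therefore call for a short memory, and the remaining ones for a long memory.

Fix an integer $B\ge1$ and let $J=\lfloor\log_8m\rfloor$. For $0\le j\le J$, maintain
$$M_t^{(j)}=(1-\beta_j)M_{t-1}^{(j)}+\beta_j\tilde G_t,\qquad \beta_j=\frac1{2^jB}.$$
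Every $M^{(j)}_{-1}$ is the mean of $2^JB$ stochastic gradients at $W_0$. With $[X]_r$ denoting the rank-$r$ truncated SVD, the **graded momentum** is
$$M_t=M_t^{(J)}+\sum_{j=0}^{J-1}\big[M_t^{(j)}-M_t^{(j+1)}\big]_{8^j}.\tag{1}$$

For a compact SVD $A=U\operatorname{diag}(s_i)V^\top$, define $A^\sharp=\|A\|_q^{2-q}\,U\operatorname{diag}(s_i^{q-1})V^\top$, with $0^\sharp=0$. If $1/q+1/q'=1$, then
$$\langle A,A^\sharp\rangle=\|A\|_q^2,\qquad \|A^\sharp\|_{q'}=\|A\|_q .$$
If $A$ is skew-symmetric, so is $A^\sharp$, since it equals $A$ times a function of $A^\top A=-A^2$. The update is
$$\boxed{W_{t+1}=\exp\!\big(-\eta\,(M_t^{\rm out})^\sharp\big)\;W_t\;\exp\!\big(-\eta\,(M_t^{\rm in})^\sharp\big)}\tag{2}$$
and it stays exactly on $\mathcal M$. For $q=2$ this is the original Pion rotation. For $q=1$ it is the matrix-sign rotation of [1, Section 4], scaled by the nuclear norm.

### 2.3 Properties of the Update Rule

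For a horizon $T'$ and a random scalar sequence $(x_t)$, write $[\![x]\!]=(\sum_{t=0}^{T'-1}\mathbb E\,x_t^2)^{1/2}$. Graded momentum controls every singular value of its error at once.

**Proposition 2.2 (Spectral profile of the momentum error).** *Assume (S). Let $W_t\in\mathcal M$ be any adapted sequence starting at $W_0$, and put $d_t=\|W_{t+1}-W_t\|_{\rm op}$ and $E_t=M_t-\nabla f(W_t)$. For every horizon $T'$ and every $i\le m$,*
$$[\![s_i(E)]\!]\le32\,i^{-2/3}\,\Theta,\qquad \Theta=BL[\![d]\!]+\sigma\sqrt{T'/B}.$$

Weighting the profile $i^{-2/3}$ by the spectrum gives two quantities:
$$\Gamma=\Big(\sum_{i=1}^m(\lambda_i/\gamma)^q\,i^{-2q/3}\Big)^{1/q},\qquad \Gamma_*=\max_{i\le m}\,(\lambda_i/\gamma)\,i^{1/q-2/3}.$$
The summands decrease and the $i$-th is at most $\Gamma_*^q/i$. Hence $1\le\Gamma_*\le\Gamma\le(1+\ln m)^{1/q}\,\Gamma_*$. We set
$$B=\Big\lceil5\sigma\sqrt{\Gamma T/(L\Delta)}\Big\rceil,\qquad \mu=\frac1{2000\,\Gamma LB},\qquad \eta=\frac{\mu}{\gamma^2}.\tag{3}$$
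As in [1], the step size is of order $T^{-1/2}$.

**Theorem 2.3 (Convergence on the isospectral manifold).** *Let Assumption 2.1 hold with (S), let $q\in[1,2]$, and let $T\ge\frac{L\Delta}{\sigma^2}\max\{1,\frac{G^2}{L^2\gamma^2}\}$. Then the iterates of (1)–(3) satisfy*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal S_q(W_t)\le C\gamma^2\sigma\sqrt{\frac{\Gamma^3L\Delta}{T}},\qquad \max_{t\le T}\mathbb Ef(W_t)\le f(W_0)+\Delta .$$
*Under (F), the same conclusions hold for $q=2$ with $J$ replaced by $0$ and $\Gamma$ replaced by $1$.*

The proofs are in Appendices A and B. The converse is proved in Appendix C.

**Theorem 2.4 (Lower bound for every spectrum).** *Fix $q\in[1,2]$, $L,\sigma>0$, and singular values $\lambda_1,\dots,\lambda_m$ with smallest positive value $\lambda_+$. Let $0<\Delta\le cL\lambda_+^2/m$. For $q\ge3/2$ it suffices that $0<\Delta\le cL\gamma^2$. For every sufficiently large $T$ there is $n_0$ such that the following holds for $n\ge n_0$.*

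*Take any randomized algorithm that makes $T$ stochastic gradient queries on $\mathcal M$ and returns $\widehat W\in\mathcal M$. There is an instance of Assumption 2.1, satisfying (S), (F) and $G\le CmL\gamma$, on which*
$$\mathbb Ef(\widehat W)>f(W_0)+\Delta\qquad\text{or}\qquad \mathbb E\,\mathcal S_q(\widehat W)\ge c\,\gamma^2\sigma\sqrt{\frac{\Gamma_*^3L\Delta}{T}} .$$

The first alternative covers methods that seek stationarity by climbing to a high saddle or a maximum. A uniformly chosen iterate from Theorem 2.3 never falls under it.

**Remark 2.5 (The threshold $3/2$).** For $q>3/2$, $\Gamma$ is bounded by a constant depending only on $q$. The two theorems then match up to such a constant for every spectrum. In the setting of [1], they identify $\gamma^2\sigma\sqrt{L\Delta/T}$ as the optimal rate, with no $G$ in the leading term. For $q<3/2$ and a flat spectrum, $\Gamma_*^3=m^{3/q-2}$, so dependence on the width is unavoidable.

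**Remark 2.6 (The third Schatten norm).** Let $q=1$. Hölder's inequality and the bound $\lambda_i\le\gamma\Gamma_*i^{-1/3}$ give
$$\frac{\gamma\|W_0\|_3^3}{1+\ln m}\le\gamma^4\Gamma_*^3\le\gamma^4\Gamma^3\le(1+\ln m)^2\,\gamma\|W_0\|_3^3 .$$
This is the formula in the abstract. For $\lambda_i=\gamma i^{-\alpha}$ with fixed $\alpha\ne1/3$, $\Gamma$ and $\Gamma_*$ have the same order.

The table lists the number of gradients needed for $\mathbb E\,\mathcal S_1\le\varepsilon^2$ as $\varepsilon\to0$. It assumes (S) and $\gamma=1$, and uses units of $L\Delta\sigma^2\varepsilon^{-4}$. The first two rows are Frobenius guarantees converted by Cauchy–Schwarz, and they need only (F).

| Result | General spectrum | $\lambda_i=1$ | $\lambda_i=i^{-2/5}$ |
|---|---|---|---|
| Pion [1], when $G\le L$ | $m^2$ | $m^2$ | $m^2$ |
| Projected SGD [5] | $\Vert W_0\Vert_F^4$ | $m^2$ | $m^{2/5}$ |
| Theorem 2.3 | $\Gamma^3$ | $m$ | $1$ |
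| Theorem 2.4 (lower bound) | $\Gamma_*^3$ | $m$ | $1$ |

### 2.4 Implementation and Computational Complexity

Each iteration uses one stochastic gradient. The initialization uses $2^JB$ more, which grows only as $\sqrt T$. The method stores $J+1$ buffers, which is five when $m=4096$. Beyond the two sharp maps and two exponentials, each step computes $J$ truncated SVDs, with ranks that grow geometrically and are at most $m/8$.

## 3 Gap-Free Stationarity via Implicit Rotations

Let $\operatorname{grad}f(W)$ be the orthogonal projection of $\nabla f(W)$ onto $T_W\mathcal M$. The measure $\mathcal S_q$ does not control it uniformly. For example, take $W=\operatorname{diag}(1+g,1-g)$ with $0<g<1$ and $\nabla f(W)=e_1e_2^\top+e_2e_1^\top$. Then $\|\operatorname{grad}f\|_F^2=2$, whereas $\mathcal S_2=16g^2$.

We remove this loss by computing the rotation implicitly. For an SVD $Y=U\operatorname{diag}(s_i)V^\top$, a nearest point of $\mathcal M$ is $\Pi(Y)=U\operatorname{diag}(\lambda_i)V^\top$. Let $k=m^{2/q-1}$.

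**Implicit step.** Given $W\in\mathcal M$, a matrix $M$ and $\mu,\nu>0$, set $Z_1=W$. For $j=1,2,\dots$:

1. Compute $X_j=\Pi(Z_j-\mu M)$, $R_j=(Z_j-X_j)/\mu$, $r_j=\|R_j\|_q$ and $S_j=\sum_{i\le j}r_i^2$.
2. If $r_j^2\le\max\{S_j/k,\nu^2\}$, return $W^+=X_j$ and $R=R_j$.
3. Otherwise set $Z_{j+1}=Z_j-(\mu/k)R_j^\sharp$.

**Proposition 3.1 (Geometry of the implicit step).** *The loop stops after $O\big(k\log(2+k\|M\|_F\|W_0\|_F/(\mu\nu^2))\big)$ projections. The matrix $M-R$ is normal to $\mathcal M$ at $W^+$, and there is $\rho\ge0$ such that*
$$\langle M,W^+-W\rangle=-\tfrac12\mu\rho^2,\qquad \|W^+-W\|_{q'}\le3\mu\rho,\qquad \|R\|_q\le\max\{\rho,\nu\}.$$

**Theorem 3.2 (Gap-free convergence).** *Let Assumption 2.1 hold with (S), and let $T\ge L\Delta/\sigma^2$. In (3), replace $\Gamma$ by $\bar\Gamma=(\sum_{i\le m}i^{-2q/3})^{1/q}$. Obtain $W_{t+1}$ from $W_t$ and $M_t$ by the implicit step with $\nu=\sigma/\sqrt B$. Then*
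$$\frac1T\sum_{t=1}^{T}\mathbb E\|\operatorname{grad}f(W_t)\|_q^2\le C\sigma\sqrt{\frac{\bar\Gamma^3L\Delta}{T}},\qquad \max_{t\le T}\mathbb Ef(W_t)\le f(W_0)+\Delta .$$
*Conversely, if $\lambda_m>0$, Theorem 2.4 holds with its second alternative replaced by*
$$\mathbb E\|\operatorname{grad}f(\widehat W)\|_q^2\ge c\,\sigma\sqrt{\max\{1,m^{3/q-2}\}\,L\Delta/T}.$$

For each $q\ne3/2$, the bounds agree up to a constant depending only on $q$. At $q=3/2$ they differ by a factor $O(1+\log m)$. The upper bound involves neither $G$ nor the singular values of $W_0$.

## 4 Related Work and Concluding Remarks

**Related work.** The rotations, the Lie-algebra stationarity measure and the first convergence theorem are due to Shi et al. [1]. Zhang and Lin [3] and Hübler, Pethick and Sra [4] proved that the factor $m$ is tight for unconstrained nuclear-norm stationarity, also under heavy tails. The general-norm bound of [3] carries a squared martingale constant, which is at least $m^{2/q-1}$ for Schatten-$q$. The factor in Theorem 3.2 is polynomially smaller for every $1<q<2$.

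Muon-type methods on manifolds are analyzed in [7–10]. We know of no spectrum-dependent minimax rate among them. In the Frobenius norm, rates free of curvature already follow from the proximal analysis of Xu, Jin and Yang [5]; see [6] for momentum. We do not claim that case of Theorem 3.2's upper bound as new.

Several of our tools are borrowed. The split of momentum error into lag and noise follows Cutkosky and Mehta [11]. Formula (1) is a matrix analogue of wavelet shrinkage [12], and especially of keeping a prescribed number of coefficients at each scale [13]. AdEMAMix [14] mixes fast and slow buffers linearly. The sharp map is standard in spectral descent [15], and the implicit step applies it to a Moreau envelope.

The lower bound uses zero-chains and random rotations from [16], and the Bernoulli oracle of [17]. Spreading a hidden signal over many rows appears in [3]. The new element is a chain with two alternating length scales, in which the manifold supplies a stiffness that an $L$-smooth objective could not.

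**Concluding remarks.** The spectrum that Pion preserves determines how hard its optimization problem is. For nuclear-norm stationarity, it enters through the largest singular value and the third Schatten norm. Graded momentum attains this complexity up to logarithms while keeping Pion's rotations.

# Appendix

We use the following standard facts [18].

- Von Neumann's inequality: $\langle X,Y\rangle\le\sum_is_i(X)s_i(Y)$.
- Horn's inequality: $\|XY\|_q^q\le\sum_is_i(X)^qs_i(Y)^q$.
- Schur's theorem: the diagonal of a symmetric matrix is majorized by its eigenvalues.
- The Ky Fan sum $\|X\|_{(N)}=\sum_{i\le N}s_i(X)$ is a norm. It is at most $N^{1-1/q}\|X\|_q$ for $1\le q\le\infty$.

## A Geometric Structure of the Updates

For weights $w_i\ge0$, put $\|X\|_w=(\sum_iw_is_i(X)^q)^{1/q}$. For update (2) under (S), take $w_i=(\lambda_i/\gamma)^q$. Under (F), and for the implicit step, take $w_i=1$. In all cases Horn's inequality gives
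$$\|X^{\rm in}\|_q,\ \|X^{\rm out}\|_q\le2\gamma\|X\|_w.\tag{4}$$

Let $\epsilon_t=\|E_t\|_w$. Under (F), measure $d_t$ in the Frobenius norm. We show that both updates admit numbers $\rho_t\ge0$ with
$$f(W_{t+1})\le f(W_t)-\tfrac14\mu\rho_t^2+18\mu\epsilon_t^2,\qquad d_t\le3\mu\rho_t.\tag{5}$$

### A.1 The Explicit Rotation

**Lemma A.1.** *If $\mu(L+G/\gamma)\le1/8$, update (2) satisfies (5) with $\gamma^2\rho_t^2=\|M_t^{\rm in}\|_q^2+\|M_t^{\rm out}\|_q^2$.*

*Proof.* Drop the index $t$. Let $P=(M^{\rm out})^\sharp$, $Q=(M^{\rm in})^\sharp$ and $W(\tau)=e^{-\tau P}We^{-\tau Q}$. Then $W'(\tau)=-PW(\tau)-W(\tau)Q$. Since $\|P\|_{q'}+\|Q\|_{q'}\le\sqrt2\gamma\rho$,
$$\|W'(\tau)\|_{q'}\le\sqrt2\gamma^2\rho,\qquad \|W''(\tau)\|_{q'}\le2\gamma^3\rho^2 .$$
The norm $\|\cdot\|_{q'}$ dominates the spectral norm, and it is the Frobenius norm when $q=2$. Hence $d\le\sqrt2\mu\rho$.

By skew-symmetry, every matrix $X$ satisfies
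$$\langle X,W'(0)\rangle=-\tfrac12\big(\langle X^{\rm out},P\rangle+\langle X^{\rm in},Q\rangle\big).$$
Apply this to $\nabla f=M-E$ and use (4):
$$\langle\nabla f,W'(0)\rangle\le-\tfrac12\gamma^2\rho^2+\sqrt2\gamma^2\epsilon\rho .$$
Smoothness of $f$, Taylor's formula for $W(\eta)$ and $\eta\gamma^2=\mu$ now give
$$f(W(\eta))-f(W)\le-\tfrac12\mu\rho^2+\sqrt2\mu\epsilon\rho+\mu^2(G/\gamma+L)\rho^2 .$$
Finally, $\sqrt2\epsilon\rho\le\rho^2/8+4\epsilon^2$. ∎

### A.2 The Implicit Rotation

*Proof of Proposition 3.1.* Define
$$\Phi(Z)=\min_{X\in\mathcal M}\Big\{\langle M,X-W\rangle+\frac{\|X-Z\|_F^2}{2\mu}\Big\}.$$
At $Z_j$ the minimum is attained by $X_j$, and $\Phi(Z_1)\le0$. By the choice of $k$, we have $\|R_j^\sharp\|_F^2\le kr_j^2$ and $r_j^2\le k\|R_j\|_F^2$. Using $X_j$ as a competitor at $Z_{j+1}$ gives
$$\Phi(Z_{j+1})\le\Phi(Z_j)-\frac\mu kr_j^2+\frac{\mu}{2k^2}\|R_j^\sharp\|_F^2\le\Phi(Z_j)-\frac{\mu}{2k}r_j^2 .$$
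With $S_0=0$, it follows that
$$\langle M,W-X_j\rangle=\frac\mu2\|R_j\|_F^2-\Phi(Z_j)\ge\frac\mu2\Big(\|R_j\|_F^2+\frac{S_{j-1}}k\Big)\ge\frac{\mu S_j}{2k}.\tag{6}$$

While the loop continues, $S_1>\nu^2$ and $S_j>(1+1/k)S_{j-1}$. The left side of (6) is at most $2\|M\|_F\|W_0\|_F$. This proves the iteration bound.

At the final index $j$, define $\rho$ by $\langle M,W-X_j\rangle=\mu\rho^2/2$. By (6), $\rho^2\ge\max\{\|R_j\|_F^2,S_j/k\}$. The stopping rule then gives $r_j\le\max\{\rho,\nu\}$. For $i<j$ we have $r_i>\sqrt{S_i/k}$, so
$$\sum_{i<j}r_i\le\sqrt k\sum_{i<j}\frac{r_i^2}{\sqrt{S_i}}\le2\sqrt{kS_j}.$$
Therefore $\|X_j-W\|_{q'}\le\mu\|R_j\|_F+(\mu/k)\sum_{i<j}r_i\le3\mu\rho$. Since $X_j$ is a nearest point to $Z_j-\mu M$, their difference $\mu(R_j-M)$ is normal at $X_j$. ∎

Under (S), the proposition gives
$$f(W^+)-f(W)\le-\tfrac12\mu\rho^2+3\mu\epsilon\rho+\tfrac92L\mu^2\rho^2.$$
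Since $3\epsilon\rho\le\rho^2/8+18\epsilon^2$ and $L\mu\le1/36$, the implicit step satisfies (5).

**Lemma A.2.** *The orthogonal projection onto $T_W\mathcal M$ has norm at most $2$ in every Schatten norm.*

*Proof.* Tangent vectors have the form $PW+WQ$ with $P,Q$ skew-symmetric. Hence $X$ is normal exactly when $X^{\rm in}=X^{\rm out}=0$, which implies $WW^\top X=XW^\top W$.

Work in a singular basis of $W$ and group indices by singular value. The normal matrices are then exactly the block-diagonal matrices that are symmetric on each block with a positive singular value.

Projection onto this space first deletes the off-diagonal blocks, which is an average of left and right sign changes. It then symmetrizes the positive blocks, which averages two matrices with the same singular values. Both operations are contractions. The tangent projection is the identity minus their composition. ∎

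## B Convergence Analysis

### B.1 Proof of Proposition 2.2

Set $W_{-1}=W_0$ and write $E^{(j)}_t=M^{(j)}_t-\nabla f(W_t)=X_t+Y_t$, where
$$X_t=(1-\beta_j)\big(X_{t-1}+\nabla f(W_{t-1})-\nabla f(W_t)\big),\qquad Y_t=(1-\beta_j)Y_{t-1}+\beta_j\xi_t .$$
Here $X_{-1}=0$, and $Y_{-1}$ is the error of the initial mean.

By (S), $\|X_t\|_1\le L\sum_{l<t}(1-\beta_j)^{t-l}d_l$. Young's convolution inequality gives $[\![\,\|X\|_1]\!]\le2^jBL[\![d]\!]$.

We also have $\mathbb E\|Y_t\|_F^2\le\beta_j\sigma^2$. This holds at $t=-1$, and it propagates because $(1-\beta_j)^2\beta_j+\beta_j^2\le\beta_j$. Since $\|E^{(j)}\|_{(8^j)}\le\|X\|_1+8^{j/2}\|Y\|_F$, we obtain
$$[\![\,\|E^{(j)}\|_{(8^j)}]\!]\le2^j\Theta.\tag{7}$$

Put $D_j=M^{(j)}-M^{(j+1)}=E^{(j)}-E^{(j+1)}$ and $a_j=\|D_j\|_{(8^j)}$. By (7), $[\![a_j]\!]\le3\cdot2^j\Theta$. The head $[D_j]_{8^j}$ has nuclear norm $a_j$. The tail $D_j-[D_j]_{8^j}$ has spectral norm at most $8^{-j}a_j$.

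For every $l\le J$, formula (1) can be rewritten as
$$E=E^{(l)}+\sum_{j<l}[D_j]_{8^j}-\sum_{l\le j<J}\big(D_j-[D_j]_{8^j}\big).$$
Therefore
$$[\![\,\|E\|_{(8^l)}]\!]\le2^l\Theta+3\Theta\sum_{j<l}2^j+3\Theta\,8^l\sum_{j\ge l}4^{-j}\le8\cdot2^l\Theta .$$
Given $i\le m$, take $l=\lfloor\log_8i\rfloor$. Then $s_i(E)\le8^{-l}\|E\|_{(8^l)}$ and $4^{-l}\le4i^{-2/3}$, which proves the claim. ∎

### B.2 From One-Step Descent to Rates

In this subsection, $\Gamma$ means $\bar\Gamma$ for the implicit step. The triangle inequality in $L^{2/q}$ gives $[\![\epsilon]\!]^q\le\sum_iw_i[\![s_i(E)]\!]^q$. Proposition 2.2 then yields $[\![\epsilon]\!]\le32\Gamma\Theta$.

Under (F) with $J=0$, the estimates for $X_t$ and $Y_t$ both hold in the Frobenius norm and give $[\![\epsilon]\!]\le\Theta$ directly. In every case, (3) and (5) imply
$$[\![\epsilon]\!]\le0.048\,[\![\rho]\!]+32\,\Gamma\sigma\sqrt{T'/B}.\tag{8}$$
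All terms are finite, because $\mathcal M$ is compact and $M_t$ has finite second moment.

Sum (5) over $t<T'\le T$. By (8), $18[\![\epsilon]\!]^2\le\frac18[\![\rho]\!]^2+36864\,\Gamma^2\sigma^2T/B$. Hence
$$\mathbb Ef(W_{T'})+\frac\mu8[\![\rho]\!]^2\le f(W_0)+\frac{19\,\Gamma\sigma^2T}{LB^2}\le f(W_0)+\Delta .$$
This proves the bounds on the loss.

Now take $T'=T$, so that $[\![\rho]\!]^2\le16\Delta/\mu$. Since $T\ge L\Delta/\sigma^2$, we have $B\le6\sigma\sqrt{\Gamma T/(L\Delta)}$. Together with (8), this gives
$$\frac{[\![\rho]\!]^2+[\![\epsilon]\!]^2}T+\frac{\sigma^2}B\le C\sigma\sqrt{\frac{\Gamma^3L\Delta}T}.\tag{9}$$

*Proof of Theorem 2.3.* The hypothesis on $T$ gives $B\ge\max\{1,G/(L\gamma)\}$, so Lemma A.1 applies. By (4), $\mathcal S_q(W_t)^{1/2}\le\gamma\rho_t+2\sqrt2\gamma\epsilon_t$. Apply (9). ∎

*Proof of the upper bound in Theorem 3.2.* The matrix $M_t-R$ is normal at $W_{t+1}$. By Lemma A.2 and (S),
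$$\|\operatorname{grad}f(W_{t+1})\|_q\le2\|\nabla f(W_{t+1})-M_t+R\|_q\le2(3L\mu\rho_t+\epsilon_t+\rho_t+\nu).$$
Apply (9). ∎

## C Lower Bounds

After an orthogonal change of coordinates, $W_0=[\operatorname{diag}(\lambda_i),\,0]$. Write $x_i\in\mathbb R^n$ for the rows of $W$ and $e_i$ for standard basis vectors.

The construction uses a set $I$ of $N$ rows and a ratio $\theta$. We allow two choices:

- $I=\{1\}$ and $N=\theta=1$;
- $I=\{2,\dots,N+1\}$ with $\lambda_{N+1}>0$, and $N^{-1/2}\le\theta\le1$.

Put $\lambda_*=\min_{i\in I}\lambda_i$.

### C.1 The Hard Objective

Take an orthonormal family $\{v_j,z_{ij}:1\le j\le K,\ i\in I\}$ in the span of $e_{m+1},\dots,e_n$. The vectors with index $j$ form *block $j$*. For a length $\delta>0$, define
$$u_0=1,\qquad u_j=\frac{\langle x_1,v_j\rangle}\delta,\qquad y_j=\frac1{N\delta}\sum_{i\in I}\langle x_i,z_{ij}\rangle .$$

Fix the following smooth functions, each with bounded derivatives.

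- The function $a:\mathbb R\to[0,1]$ is nondecreasing, vanishes on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- The function $b$ satisfies $b(t)=t$ on $[-1,1]$, $0\le b'\le1$ and $|b|\le2$. Set $g(y)=10\,b(y/10)$.
- The function $\psi(u,y)$ equals $uy$ on $[-1,1]^2$, is supported in $[-2,2]^2$, and satisfies $|\psi|\le4$.

Let $\omega=c_1/\sqrt N$, where $0<c_1\le\frac12$ and $c_1\sup\|\nabla\psi\|\le\frac14$. Define $F=\sum_{j=1}^KF_j$ by
$$F_j=-12\,a(u_{j-1})\big(g(y_j)+4\theta\big)-g(y_j)\,b(u_j)+\omega^2\psi(u_j/\omega,\,y_j/\omega).$$
The objective is
$$f=H+\ell\delta^2F,\qquad H(W)=\sum_{i=1}^m\kappa_i\lambda_i\big(\lambda_i-\langle x_i,e_i\rangle\big),$$
where $\kappa_1=\ell\theta$ and $\kappa_i=\ell/(N\theta)$ for $i\ge2$. The $\kappa_i$ are nonincreasing, and $\kappa_i=\ell/(N\theta)$ for every $i\in I$.

**Smoothness.** The Hessian of $F$ is banded with uniformly bounded entries, so its norm is at most an absolute constant $C_1$. The linear map $W\mapsto\delta\,(u_j,y_j)_{j=1}^K$ has norm at most $\sqrt2$ from the spectral to the Euclidean norm. Since $H$ is affine, $\ell=L/(2C_1)$ gives (S), and hence (F).

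**Gap.** On $\mathcal M$, Schur's theorem gives $\sum\kappa_i\|x_i\|^2\le\sum\kappa_i\lambda_i^2$. Consequently,
$$H\ge\frac12\sum_i\kappa_i\|x_i-\lambda_ie_i\|^2\ge\frac{\ell}{2N\theta}\|W-W_0\|_F^2\ge\frac{\ell\delta^2}{2\theta}\sum_jy_j^2.\tag{10}$$
Also $F_j\ge-14|y_j|-49\theta\ge-y_j^2/(4\theta)-245\theta$, and $f(W_0)\le0$. Choosing $K=\lfloor\Delta/(245\,\theta\ell\delta^2)\rfloor$ gives
$$f(W)\ge f(W_0)-\Delta+\tfrac12H(W)\qquad(W\in\mathcal M).\tag{11}$$

### C.2 An Unfinished Chain Has a Large Gradient

**Lemma C.1.** *Let $W\in\mathcal M$ satisfy $\|W-W_0\|_F\le\lambda_*/2$ and $u_K\le1$. Put $\varepsilon=\theta\ell\delta$. Then*
$$\|\nabla f^{\rm in}\|_q\ge\frac\varepsilon2\min\Big\{\gamma,\frac{\lambda_*N^{1/q-1}}\theta\Big\},\qquad \|\operatorname{grad}f\|_q\ge\frac\varepsilon4\min\Big\{1,\frac{N^{1/q-1}}\theta\Big\}.$$

*Proof.* Consider the skew-symmetric matrices
$$\Omega_j=\frac{e_1v_j^\top-v_je_1^\top}\gamma,\qquad \Omega_j'=\sum_{i\in I}\frac{e_iz_{ij}^\top-z_{ij}e_i^\top}{\lambda_i}.$$
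By orthogonality, $\nabla f\,e_i=-\kappa_i\lambda_ie_i$ for $i\le m$. Likewise, $\nabla f\,v_j=\ell\delta\,\partial_{u_j}F\,e_1$ and $\nabla f\,z_{ij}=(\ell\delta/N)\,\partial_{y_j}F\,e_i$. Therefore
$$\langle\nabla f,W\Omega_j\rangle=\frac{e_1^\top\nabla f^{\rm in}v_j}\gamma=\ell\delta\,\big(\alpha\,\partial_{u_j}F+\theta u_j\big),\tag{12}$$
$$\langle\nabla f,W\Omega_j'\rangle=\sum_{i\in I}\frac{e_i^\top\nabla f^{\rm in}z_{ij}}{\lambda_i}=\ell\delta\,\big(\alpha'\,\partial_{y_j}F+y_j/\theta\big).\tag{13}$$
Here $\alpha=\langle x_1,e_1\rangle/\gamma$ and $\alpha'=N^{-1}\sum_{i\in I}\langle x_i,e_i\rangle/\lambda_i$. Both lie in $[\frac12,\frac32]$.

We claim that, for some $j$, either (12) exceeds $\varepsilon/2$ or (13) exceeds $\varepsilon/(2\theta)$ in absolute value. Suppose not. The $\psi$ terms contribute at most $\theta/4$ to each partial derivative, so for every $j$,
$$y_j/\theta>\alpha'\,g'(y_j)\big(12a(u_{j-1})+b(u_j)\big)-1,\tag{14}$$
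$$u_j>\frac\alpha\theta\Big(g(y_j)b'(u_j)+12a'(u_j)\big(g(y_{j+1})+4\theta\big)\Big)-1.\tag{15}$$
The term containing $a'$ is absent for $j=K$. Inequality (14) gives $y_j>-4\theta$ for all $j$, so this term is always nonnegative.

Assume $u_{j-1}\ge1$. If $y_j\le10$, then $g'(y_j)=1$, and (14) gives $y_j>4\theta$. Thus $g(y_j)\ge4\theta$ whether or not $y_j\le10$. Now (15) gives $u_j>2b'(u_j)-1\ge-1$. Since $b'=1$ on $[-1,1]$, this forces $u_j>1$. Induction from $u_0=1$ yields $u_K>1$, a contradiction. This proves the claim.

The absolute value of (12) is at most $\|\nabla f^{\rm in}\|_{\rm op}/\gamma$. That of (13) is at most $\|\nabla f^{\rm in}\|_{(N)}/\lambda_*$. This gives the first inequality of the lemma.

For the second, write the tangent vector $W\Omega'_j$ as
$$\sum_{i\in I}e_iz_{ij}^\top+(W-W_0)\Omega_j'.$$
The last term has rank at most $2N$ and spectral norm at most $\frac12$. So $W\Omega'_j$ has spectral norm at most $2$ and nuclear norm at most $2N$. By von Neumann's inequality, the absolute value of (13) is at most $2\|\operatorname{grad}f\|_{(N)}$. In the same way, that of (12) is at most $2\|\operatorname{grad}f\|_{\rm op}$. ∎

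### C.3 The Stochastic Oracle

Call block $j$ *active* at $W$ if $\max\{|u_j|,|y_j|\}\ge\omega$. Let $j$ be the last active block, with $j=0$ if there is none. If $j=K$, the oracle returns $\nabla f(W)$.

Suppose $j<K$. In every inactive block the last two terms of its summand in $F$ cancel, and $a$ vanishes at its $u$-coordinate. Near $W$ we therefore have $f=f_j+h_j$, where
$$f_j=H+\ell\delta^2\big(F_1+\dots+F_j-48\theta\,a(u_j)\big),\qquad h_j=-12\,\ell\delta^2a(u_j)\,y_{j+1}.$$
The oracle draws an independent $\chi\sim\text{Bernoulli}(p)$ and returns
$$O_j(W,\chi)=\nabla f_j(W)+\frac\chi p\,\nabla h_j(W).$$
This is unbiased, and the formula involves only blocks $1,\dots,j+\chi$.

Since $|y_{j+1}|<\omega\le N^{-1/2}$, we have $\|\nabla h_j\|_F\le C_2\ell\delta/\sqrt N$ for an absolute constant $C_2$. Set
$$p=\frac{C_2^2\ell^2\delta^2}{N\sigma^2},\qquad \delta^4=\frac{N\Delta\sigma^2}{3920\,C_2^2\,\theta\ell^3T}.$$
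For large $T$ we have $p\le1$, $\delta\le\gamma$ and $K\ge\Delta/(490\,\theta\ell\delta^2)$. The variance is then at most $\sigma^2$, we have $pT\le K/8$, and
$$\varepsilon^2=c\,\sigma\sqrt{N\theta^3L\Delta/T}.\tag{16}$$
Moreover, $\|\nabla f(W_0)\|_1\le m\ell\gamma+12\ell\delta$, so (S) gives $G\le CmL\gamma$.

**Lemma C.2.** *Draw the orthonormal family uniformly at random. If $n$ is large enough, the output of any $T$-query algorithm has $|u_K|<\omega$ with probability at least $3/4$.*

*Proof.* Let $j_t=\chi_1+\dots+\chi_t$, with $j_0=0$. By Markov's inequality, $j_T<K$ with probability at least $7/8$. Fix such coins and the algorithm's random seed. Treat the output as query $T+1$.

Consider a simulated run that answers query $t$ by $O_j(\cdot,\chi_t)$, where $j$ is the last active block among $1,\dots,j_{t-1}$. By induction, query $t$ of this run depends only on blocks $1,\dots,j_{t-1}$.

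Given those blocks, each later vector is uniform on the unit sphere of a subspace of dimension at least $n'=n-m-K(N+1)$. Its inner product with the relevant row of the query has second moment at most $\gamma^2/n'$. A union bound shows that some query $t$ activates a block beyond $j_{t-1}$ with probability at most
$$\frac{(T+1)K(N+1)\gamma^2}{n'\omega^2\delta^2}.$$
This is at most $1/8$ for large $n$. Outside this event, the simulated answers are the true answers. The two runs then coincide, and block $K$ is inactive at the output. ∎

### C.4 Proofs of Theorem 2.4 and the Converse in Theorem 3.2

The hypotheses on $\Delta$ ensure $\Delta\le\ell\lambda_*^2/(128N)$ for each choice of $I$ made below. Suppose $\mathbb Ef(\widehat W)\le f(W_0)+\Delta$ on every instance of the family.

By (11), $\mathbb EH(\widehat W)\le4\Delta$. Hence $H(\widehat W)\le16\Delta$ with probability at least $3/4$. On this event, (10) gives $\|\widehat W-W_0\|_F\le\lambda_*/2$. By Lemma C.2, Lemma C.1 therefore applies with probability at least $1/2$. Averaging over the orthonormal family gives a fixed instance on which this remains true. It remains to choose $I$ and $\theta$.

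*Theorem 2.4.* If $\Gamma_*\le2$, take $I=\{1\}$. This includes every $q\ge3/2$. Otherwise the maximum defining $\Gamma_*$ is attained at an index $N+1\ge2$. Take
$$I=\{2,\dots,N+1\},\qquad \theta=N^{1/q-1}\lambda_{N+1}/\gamma\le1.$$
Then $N\theta^3\ge\Gamma_*^3/2\ge1$, so $\theta\ge N^{-1/3}$ is admissible. In both cases $N\theta^3\ge\Gamma_*^3/8$, and Lemma C.1 gives $\|\nabla f^{\rm in}\|_q\ge\gamma\varepsilon/2$. Apply (16).

*Theorem 3.2.* If $q\ge3/2$ or $m=1$, take $I=\{1\}$. Otherwise take $I=\{2,\dots,m\}$, $N=m-1$ and $\theta=N^{1/q-1}\ge N^{-1/3}$. In both cases $N\theta^3\ge\frac12\max\{1,m^{3/q-2}\}$, and Lemma C.1 gives $\|\operatorname{grad}f\|_q\ge\varepsilon/4$. Apply (16). ∎

## D Limitations

Our upper bounds use graded momentum, exact matrix operations, and parameters tuned to $L,\Delta,\sigma$. They do not cover the Adam-style, truncated-exponential implementation in [1], and we report no experiments. The lower bounds need wide matrices, a small initial gap, and an output that does not substantially raise the loss. A logarithmic gap between $\Gamma$ and $\Gamma_*$ remains for critical spectra. As in [1], stationarity is on $\mathcal M$, and the ambient gradient need not vanish.
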